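# A KRYLOV–SCHUR PURGING RULE THAT ATTAINS THE LANCZOS RATE FOR HERMITIAN EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov–Schur algorithm restarts by discarding Ritz vectors. We show that for Hermitian matrices, in exact arithmetic, a suitable choice of the discarded vectors recovers the square-root dependence on the gap enjoyed by the unrestarted Lanczos method. The rule is to purge a Ritz value only when its residual, or its distance to a retained neighbor, is small compared with its distance from the wanted ones. Suppose the $k$ smallest eigenvalues are separated from the rest by a relative gap $\delta\ge\sigma$, where $\sigma$ is a parameter of the rule. Then with $m=k+O(\log^2(1/\sigma))$ vectors they are found to accuracy $\epsilon$ in $m+O(\delta^{-1/2}[\log(1/(\epsilon\Delta))+k\log(1/\sigma)])$ matrix-vector products, where $\Delta$ is the starting-vector constant of the classical Lanczos bound. We also obtain a gap-free bound, an asymptotic rate that approaches the Chebyshev rate as the rule is tightened, and a version for eigenvalues in a prescribed interval separated from the rest of the spectrum.

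**Key words.** large eigenproblem, Krylov–Schur algorithm, thick restarting, exact shifts, Lanczos method, Leja points

**AMS subject classifications.** 65F15, 15A18, 31A15

## 1. Introduction and background

The Krylov–Schur algorithm of Stewart [14] leaves open which Ritz vectors to throw away at a restart. Our subject is how much can be gained by choosing them well. We first recall the unrestarted method that serves as the standard of comparison, and then what restarting does to it.

Let $A$ be a Hermitian matrix of order $n$, scaled so that its spectrum lies in an interval of length one. Let $\lambda_1<\dots<\lambda_\nu$ be its distinct eigenvalues, and write the unit starting vector as $v=\sum_i c_ix_i$, where $c_i\ge0$ and $x_i$ is a unit eigenvector for $\lambda_i$. We seek $\lambda_1,\dots,\lambda_k$, where $k<\nu$, and assume that
$$\Delta=\min_{i\le k}\ c_i\prod_{l\le k,\ l\ne i}|\lambda_i-\lambda_l|>0. \tag{1.1}$$
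If $0<\delta\le\lambda_{k+1}-\lambda_k$, the classical Chebyshev estimate [11] shows that the Lanczos method finds these eigenvalues to accuracy $\epsilon$ in
$$k+O\Big(\delta^{-1/2}\log\frac{2k}{\epsilon\Delta}\Big) \tag{1.2}$$
products with $A$. The basis grows by one vector with each product.

The Krylov–Schur algorithm stops the growth at a fixed order $m$. For Hermitian matrices, where it coincides with the thick-restart method of Wu and Simon [15], it then holds a decomposition
$$AU=U\operatorname{diag}(\theta_1,\dots,\theta_m)+ub^{\mathrm H}, \tag{1.3}$$
in which $(U\ u)$ is orthonormal, the $\theta_j$ are the Ritz values, and the $|b_j|$ are their residual norms. Any columns of $U$ may be deleted, and what is left is a Krylov decomposition that can be expanded again. An expansion to order $m$ followed by such a contraction is a *cycle*. Deleting column $j$ amounts to multiplying the starting vector by $A-\theta_jI$; see [12] and [14, Theorem 3.1]. For this reason the purged Ritz values are called *exact shifts*.

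The customary choice is to purge the $p$ largest Ritz values. Its analysis [7, 9] uses a new Chebyshev polynomial of degree $p$ in each cycle. For $p\le\delta^{-1/2}$ this replaces the factor $\delta^{-1/2}$ in (1.2) by $1/(p\delta)$, so that the Lanczos rate is guaranteed only with about $\delta^{-1/2}$ vectors. The difficulty in doing better is that exact shifts cannot be placed at will. They are dictated by a vector that all the earlier shifts have altered.

We will show that the freedom to select among them is nonetheless sufficient. Our rule has a parameter $\sigma$ and retains Ritz values that are spaced at least geometrically. It can be run with $m=k+O(\log^2(1/\sigma))$, and whenever $\delta\ge\sigma$ it needs at most
$$m+O\Big(\delta^{-1/2}\Big[\log\frac1{\epsilon\Delta}+k\log\frac1\sigma\Big]\Big) \tag{1.4}$$
products. The constant is absolute, and the bound holds for every starting vector satisfying (1.1). Apart from the initial expansion, (1.4) is within a constant factor of (1.2) as soon as $\epsilon\Delta\le\sigma^k$. The storage does not depend on $\epsilon$ or $\Delta$.

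Several other remedies for the slowness of restarting have been proposed. Stathopoulos, Saad, and Wu [13] and Wu and Simon [15] retain Ritz vectors from both ends of the spectrum, choosing their numbers by heuristic estimates of an effective gap. These are the algorithms closest to ours, but we know of no bound like (1.4) for them, or for any exact-shift method with polylogarithmic storage. Calvetti, Reichel, and Sorensen [4] and Baglama, Calvetti, and Reichel [2] replace exact shifts by Leja points of an estimated interval. Locally optimal restarting [16] adds vectors from the preceding step. The closest guarantee is that of Casulli, Kressner, and Shao [5], who compress the basis by rational approximation. They match the Lanczos method up to the compression error, with storage logarithmic in the gap at a fixed tolerance, but they leave the class of Krylov decompositions. The present method changes nothing in the Krylov–Schur algorithm except the list of deleted columns.

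Section 2 states the rule. Section 3 proves an inequality for products of shifts that fall near heavily weighted eigenvalues, and section 4 shows that the rule produces such shifts. The bound (1.4) and a gap-free companion are proved in section 5. Section 6 treats the asymptotic rate and interior eigenvalues, and the last two sections discuss costs and limitations. Arithmetic is exact throughout. The letter $C$ denotes an absolute constant whose value may change, $\mathbb E$ denotes expectation, and $D(x,r)$ is the closed disk with center $x$ and radius $r$.

## 2. The purging rule

Fix parameters $0<\sigma\le1/2$ and $0<\eta\le1/256$.

**DEFINITION 2.1.** *Let $\theta_1<\dots<\theta_m$ be the Ritz values in* (1.3), *and set $d_j=\theta_j-\theta_k+\sigma$. The* geometric rule *retains $\theta_1,\dots,\theta_k$ and then examines $j=k+1,\dots,m$ in order. With $\theta'$ the largest Ritz value retained so far, it purges $\theta_j$ if*
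$$\min\{|b_j|,\ \theta_j-\theta'\}\le\eta d_j \tag{2.1}$$
*and retains it otherwise.*

The numbers $d_j$ of successive retained values grow by a factor greater than $1/(1-\eta)$. They start from $d_k=\sigma$ and never exceed 2. Hence at most $k+\eta^{-1}\log(2/\sigma)$ values are retained. We take any
$$m>k+\eta^{-1}\log(2/\sigma), \tag{2.2}$$
so that every cycle has at least one shift.

All vectors in the computation lie in the span of the $x_i$, so interlacing gives $\theta_j\ge\lambda_j$. Since the first $k$ Ritz vectors are retained, $\theta_1,\dots,\theta_k$ do not increase from one cycle to the next. Every shift exceeds $\lambda_k$, and so no wanted component is ever annihilated. If an expansion breaks down, it has therefore produced an invariant subspace containing $x_1,\dots,x_k$, and we stop. In what follows we consider only cycles without breakdown. Their Ritz values are simple and their $b_j$ are nonzero.

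It is convenient to replace vectors by polynomials. For a real polynomial $p$ and a set $J\subset\mathbb R$, let
$$\|p\|_J^2=\sum_{\lambda_i\in J}c_i^2p(\lambda_i)^2,\qquad \|p\|=\|p\|_{\mathbb R}=\|p(A)v\|_2 .$$
Let $Q_t$ be the monic polynomial whose zeros are the shifts of the first $t$ cycles, with $Q_0=1$. Let $\pi_t$ be the monic polynomial whose zeros are the Ritz values retained in cycle $t$, and put $P_t=Q_t\pi_t$.

In a Krylov subspace with starting vector $w$, whose Rayleigh quotient has characteristic polynomial $\chi$, the vector $u$ is a multiple of $\chi(A)w$. The Ritz vectors are given in the same way by the polynomials $\chi/(z-\theta_j)$. It follows by induction that the space retained in cycle $t$ is
$$\mathcal U_t=\{p(A)Q_t(A)v:\ \deg p<\deg\pi_t\}, \tag{2.3}$$
that the Ritz vectors of that cycle are multiples of $[P_t/(z-\theta_j)](A)v$, and that
$$\|P_t/(z-\theta_j)\|=\|P_t\|/|b_j|. \tag{2.4}$$
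The first $t+1$ cycles use $m+\deg Q_t$ products.

A Ritz value may lie far from every eigenvalue. The next lemma shows that the test (2.1) excludes such values from being shifts.

**LEMMA 2.2.** *Let $\theta\ne\theta'$ be Ritz values of cycle $t$, let $\beta$ be the residual norm of $\theta$, and write $P=P_t$.*

1. *If $J=[\theta-2\beta,\theta+2\beta]$, then $\|P/(z-\theta)\|_J\ge\frac12\|P\|$.*
2. *If $J$ is the closed interval with center $(\theta+\theta')/2$ and radius $|\theta-\theta'|$, then $\|P/((z-\theta)(z-\theta'))\|_J\ge\frac12\|P\|$. Moreover, there is an eigenvalue strictly between $\theta$ and $\theta'$.*

*Proof.* In either case call the quotient $p$. Each removed factor has modulus at most one on the spectrum, so $\|p\|\ge\|P\|$. Consider the probability distribution with mass $c_i^2p(\lambda_i)^2/\|p\|^2$ at $\lambda_i$.

In the first case its second moment about $\theta$ is $\beta^2$, by (2.4). In the second, orthogonality of the two Ritz vectors gives
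$$\sum_i c_i^2p(\lambda_i)^2(\lambda_i-\theta)(\lambda_i-\theta')=0,$$
so the second moment about $(\theta+\theta')/2$ is $(\theta-\theta')^2/4$. In both cases Chebyshev's inequality puts mass at least $3/4$ in $J$. Finally, the terms of the displayed sum are not all zero, since $\|P\|>0$. Hence one of them is negative. ∎

## 3. Products of approximate Leja points

A weighted Leja point is placed where the weighted product of the previous factors is largest. Our shifts will have this property in a weak form. Each lies near a set on which the weighted product is not too far below its norm. This section shows that the weak form already controls the whole product.

Inexact maximization has been studied asymptotically under the name of pseudo-Leja sequences [3]. The device of changing the point of comparison as one moves along the sequence is used by Andrievskii and Nazarov [1] for exact Leja points. We need a nonasymptotic estimate that also tolerates displaced points, and we obtain it by letting the comparison point perform a random walk.

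Let $\mathcal S$ be a set of eigenvalues and put $N_r=\|Q_r\|_{\mathcal S}$. Consider cycles $s+1,\dots,t$, each with at least one shift, and suppose $N_t>0$. Repeated shifts are regarded as distinct. Assume that each shift $\theta$ of cycle $r$ comes with a set $J(\theta)\subset\mathcal S$ and a number $E(\theta)\ge0$ such that
$$\|Q_r/(z-\theta)\|_{J(\theta)}\ge e^{-E(\theta)}N_r. \tag{3.1}$$
Divide these shifts into $M$ nonempty classes, and choose radii $0<a(\theta)\le1$ such that
$$J(\theta')\subset[\theta-a(\theta),\theta+a(\theta)]\quad\text{whenever $\theta$ and $\theta'$ are in the same class.} \tag{3.2}$$
Let $t_j$ be the last cycle containing a member of class $j$, and let $\zeta_j$ be such a member.

**THEOREM 3.1.** *For every bounded real random variable $Y$ there are numbers $p_j\in[0,1]$ such that*
$$\log\frac{N_t}{N_s}\le\sum_\theta\mathbb E\log\max\{|Y-\theta|,4a(\theta)\}+\sum_{j=1}^Mp_j\Big(E(\zeta_j)+\log\frac{M+1}{a(\zeta_j)}\Big), \tag{3.3}$$
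*where the first sum runs over the shifts of cycles $s+1,\dots,t$.*

*Suppose in addition that $\mathcal S\subset(0,\infty)$, that $Y>0$, and that $J(\zeta_i)\subset(0,y)$ for some class $i$ with $t_i=t$. Then*
$$p_j\le\mathbb E\min\{1,Y/y\}\quad\text{whenever }J(\zeta_j)\subset[y,\infty). \tag{3.4}$$

*Proof.* The argument has four stages.

1. *Comparison points.* Let $\mathcal T=\{s,t_1,\dots,t_M\}$. We have $\sum_{r\in\mathcal T}\|Q_r\|_{J(\zeta_j)}^2/N_r^2\le M+1$. Comparing this sum term by term with the square of (3.1), we find a point $\mu_j\in J(\zeta_j)$ at which $Q_{t_j}/(z-\zeta_j)$ is nonzero and
$$\frac{|[Q_{t_j}/(z-\zeta_j)](\mu_j)|}{N_{t_j}}\ge\frac{e^{-E(\zeta_j)}}{M+1}\cdot\frac{|Q_r(\mu_j)|}{N_r}\qquad(r\in\mathcal T).$$
Put $h_\theta(x)=\log\max\{|x-\theta|,a(\theta)\}$. If $r<t_j$, then $Q_r$ divides $Q_{t_j}/(z-\zeta_j)$. For such $r\in\mathcal T$ we may cancel it to obtain
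$$\log\frac{N_{t_j}}{N_r}\le\sum_{\theta\text{ in cycles }r+1,\dots,t_j}h_\theta(\mu_j)+E(\zeta_j)+\log\frac{M+1}{a(\zeta_j)}. \tag{3.5}$$

2. *The walk.* The sets $\mathcal A_r=\{\mu_j:t_j\ge r\}$ decrease with $r$ and are nonempty for $r\le t$. Set $X_s=Y$, and obtain $X_r$ from $X_{r-1}$ as follows.

   - If $X_{r-1}\in\mathcal A_r$, it does not move.
   - If it lies between two consecutive points of $\mathcal A_r$, it moves to one of them, with the probabilities that preserve its mean.
   - Otherwise it moves to the nearest point of $\mathcal A_r$.

   The walk never crosses a point of $\mathcal A_r$ up to time $r$.

   The sequence $X_{s+1},\dots,X_t$ consists of constant runs. A run at a point $\mu$ ends at the largest $t_j$ for which $\mu_j=\mu$, and we charge the run to one such class $j$. Each run begins immediately after a time in $\mathcal T$, and no class is charged twice. Apply (3.5) to every run and add. The left sides telescope, giving
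$$\log\frac{N_t}{N_s}\le\sum_{r=s+1}^t\ \sum_{\theta\text{ in cycle }r}h_\theta(X_r)+\sum_{j\text{ charged}}\Big(E(\zeta_j)+\log\frac{M+1}{a(\zeta_j)}\Big). \tag{3.6}$$
Let $p_j$ be the probability that class $j$ is charged.

3. *The expected contribution of a shift.* Fix a shift $\theta$ of cycle $r$ and write $a=a(\theta)$. The comparison point $\mu$ of its class belongs to $\mathcal A_r$ and satisfies $|\mu-\theta|\le a$. Define
$$f(x)=\begin{cases}\log(x-\theta),&x\ge\theta+4a,\\ \log(4a)+(x-\theta-4a)/(4a),&x\le\theta+4a.\end{cases}$$
This function is concave and increasing. Because $\log4>5/4$,
$$h_\theta(x)\le f(x)\le\log\max\{|x-\theta|,4a\}\qquad(x\ge\theta-a).$$
If $Y\ge\mu$, the walk stays in $[\mu,\infty)$ through time $r$, and each step either preserves the mean or goes to the left. Jensen's inequality gives $\mathbb E[f(X_r)\mid Y]\le f(Y)$. If $Y<\mu$, the same argument applies to $f(2\theta-x)$. Hence
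$$\mathbb E\,h_\theta(X_r)\le\mathbb E\log\max\{|Y-\theta|,4a\},$$
and (3.3) follows by taking expectations in (3.6).

4. *The probability of a visit.* Under the additional hypotheses, $\mu_i$ belongs to every $\mathcal A_r$ and $0<\mu_i<y$. Thus $(X_r-\mu_i)^+$ is a nonnegative supermartingale. By the maximal inequality, the conditional probability given $Y$ that the walk reaches $[y,\infty)$ is at most
$$\min\{1,(Y-\mu_i)^+/(y-\mu_i)\}\le\min\{1,Y/y\}.$$
This proves (3.4). ∎

The loss $E$ in (3.1) is paid at most once for each class, however many shifts the class contains. This is why the resulting bounds do not deteriorate with the number of restarts.

## 4. The weight near a purged Ritz value

We now verify (3.1) for the geometric rule. Lemma 2.2 concerns $P_t=Q_t\pi_t$, so the task is to remove the factor $\pi_t$.

In this section and the next we translate the spectrum so that $\lambda_k=0$. We let $\delta\in[\sigma,1]$ be any number such that
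$$\theta_{k+1}\ge\delta\quad\text{in every cycle up to the one under consideration.} \tag{4.1}$$
By interlacing, (4.1) always holds when $\delta\le\lambda_{k+1}-\lambda_k$. Let $\mathcal S$ be the set of eigenvalues not less than $\delta/2$, and put
$$L=\log\frac1\Delta+k\log\frac2\sigma+\frac1\eta. \tag{4.2}$$

**THEOREM 4.1.** *Under* (4.1), *every shift $\theta$ satisfies* (3.1) *with*
$$J(\theta)=\mathcal S\cap[(1-4\eta)\theta,(1+4\eta)\theta]\ne\emptyset,\qquad E(\theta)=CL\big(1+\log(\theta/\delta)\big)^2.$$

*Proof.* Fix the cycle and drop its subscript. Factor $\pi=\pi_W\pi_R$, where $\pi_W$ has the zeros $\theta_1,\dots,\theta_k$ and $\pi_R$ has the other retained values $\theta_j$, $j\in R$. Put $q=Q\pi_R$ and $B=\|P\|$. Since $\theta_k$ does not increase between cycles, every zero of $q$ is at least $\max\{\theta_k,\delta\}$.

We first show that
$$|q(0)|\le\frac{4kB}{\delta\Delta}\qquad\text{if }\theta_k>\delta/4. \tag{4.3}$$
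The polynomial $p=\pi_W/(z-\theta_k)$ is monic of degree $k-1$, so its divided difference at $\lambda_1,\dots,\lambda_k$ is one. Hence $c_i|p(\lambda_i)|\ge\Delta/k$ for some $i\le k$. For this $i$ we have $|\lambda_i-\theta_k|>\delta/4$ and $|q(\lambda_i)|\ge|q(0)|$. Now (4.3) follows from $B\ge c_i|P(\lambda_i)|$.

Next we show that
$$N\,|\pi_R(0)|\le e^{CL}B. \tag{4.4}$$
Points $x\in\mathcal S$ with $x<2\theta_k$ can occur only if $\theta_k>\delta/4$. At such points $|Q(x)|\le|Q(0)|$, so their contribution to the left side of (4.4) is bounded by (4.3).

Consider then $x\in\mathcal S$ with $x\ge2\theta_k$. Here $|\pi_W(x)|\ge(\delta/4)^k$. We estimate the ratios $\theta_j/|x-\theta_j|$, $j\in R$, in three ranges.

- If $\theta_j\le x/2$, the ratio is at most one.
- If $x/2<\theta_j<3x/4$, it is at most $1+8(\theta_j-x/2)/x\le e^{8d_j/x}$. For a retained value, $\eta d_j$ is less than the distance to the preceding retained value. These $d_j$ therefore sum to at most $x/\eta$, and the product of the ratios is at most $e^{8/\eta}$.
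- If $\theta_j\ge3x/4$, then $d_j\ge\theta_j/3$. The numbers $s_j=\log(\theta_j/x)$ are thus at least $\eta/3$ apart, and the ratio is at most $(1-e^{-|s_j|})^{-1}$. Omit an index for which $|s_j|$ is smallest. On either side of zero, the $i$th remaining number has modulus at least $i\eta/6$. The logarithm of the remaining product is at most
$$\frac{12}{\eta}\int_0^\infty-\log(1-e^{-s})\,ds=\frac{2\pi^2}{\eta}<\frac{20}\eta.$$

Since $\theta_j\le1$, we conclude that
$$|Q(x)\pi_R(0)|\le e^{28/\eta}(4/\delta)^k|[P/f](x)|,$$
where $f=z-\theta_j$ for the omitted index, or $f=1$ if the third range is empty. For $j\in R$ the rule guarantees $|b_j|>\eta\sigma$. By (2.4), the contribution of these $x$ to the left side of (4.4) is at most
$$e^{28/\eta}(4/\delta)^k\big(1+|R|/(\eta\sigma)\big)B\le e^{CL}B.$$
This establishes (4.4).

We also need to count the retained values below a given point:
$$\#\{j\in R:\theta_j<x\}\le CL\big(1+\log(x/\delta)\big)\qquad(x\ge\delta). \tag{4.5}$$
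Those with $\theta_j\ge\frac98\theta_k$ have $d_j\ge\theta_j/9$. Their logarithms are at least $\eta/9$ apart, so at most $1+9\eta^{-1}\log(x/\delta)$ of them lie below $x$.

Let $r$ be the number of the others, and suppose $r\ge2$. Then $\theta_k>8\delta/9$. Apply the second part of Lemma 2.2 to two of them. The interval in that lemma lies in $[\frac78\theta_k,\frac54\theta_k]$. On it every linear factor of $q$ is no larger in modulus than at zero, and the $r$ factors in question are smaller by a factor of at least four. Therefore
$$B/2\le4^{-(r-2)}|q(0)|/\delta^2.$$
By (4.3), $r\le CL$, which proves (4.5).

Finally, let $\theta$ be a shift of this cycle. Its number $d=\theta-\theta_k+\sigma$ is at most $2\theta$. By (2.1), one of the intervals of Lemma 2.2 lies within $2\eta d\le4\eta\theta$ of $\theta$, and every eigenvalue in that interval belongs to $\mathcal S$. Hence $J(\theta)$ is nonempty and
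$$B/2\le\|Q/(z-\theta)\|_{J(\theta)}\ \max_{J(\theta)}|\pi/f|, \tag{4.6}$$
where $f$ is either 1 or a linear factor of $\pi$. For $x\in J(\theta)$ the factors of $\pi_W$ have modulus at most one. For $j\in R$ we have $|x-\theta_j|\le\theta_j\max\{1,x/\theta_j\}$ and $\theta_j\ge\delta$. Since $x<2\theta$, (4.5) gives
$$\max_{J(\theta)}|\pi/f|\le\delta^{-1}|\pi_R(0)|\,(2\theta/\delta)^{CL(1+\log(2\theta/\delta))}.$$
Combining this with (4.4) and (4.6) completes the proof. ∎

## 5. Convergence

To apply Theorem 3.1 we need a random variable $Y$ that is closer than the origin to every shift, in the sense of logarithmic averages. It must also have a light enough tail to make (3.4) useful. Put
$$\alpha=\tfrac12+60\eta<\tfrac34 .$$

**LEMMA 5.1.** *Let $0<\rho\le1$, and for $\theta\in[\rho,1]$ let*
$$a(\theta)=\theta\big(5\eta+\tfrac1{48}(2\theta/\rho)^{-1/4}\big). \tag{5.1}$$
*There is a random variable $Y\in(0,2]$ such that $\mathbb E\min\{1,Y/y\}\le C(\rho/y)^{1/2}$ for all $y>0$ and*
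$$\mathbb E\log\max\{|Y-\theta|,4a(\theta)\}\le\log\theta-\rho^\alpha/50\qquad(\rho\le\theta\le1). \tag{5.2}$$

*Proof.* For $1/2<\beta\le3/4$ let
$$\varphi_\beta(w)=\frac{\sin\pi\beta}{\pi}\,\frac1{w(w-1)^\beta}\qquad(w>1).$$
The formula $\int_0^\infty s^{-\beta}(s+z)^{-1}ds=\pi z^{-\beta}/\sin\pi\beta$ shows that $\varphi_\beta$ is a probability density. It also shows that in the upper half plane the function $\int\log(1-w/z)\varphi_\beta(w)\,dw$, which vanishes at $i\infty$, has derivative $-(1-z)^{-\beta}/z$. Integrating and taking real parts at a point $\tau>1$ gives
$$\int\log|1-w/\tau|\,\varphi_\beta(w)\,dw=\cos\pi\beta\int_\tau^\infty\frac{ds}{s(s-1)^\beta}\le-(2\beta-1)\tau^{-\beta}.$$
Let $W$ have density $(\varphi_\alpha+\varphi_{3/4})/2$, and put $\tau=2\theta/\rho\ge2$. Then
$$\mathbb E\log|1-W/\tau|\le-60\eta\tau^{-\alpha}-\tfrac14\tau^{-3/4}. \tag{5.3}$$

Let $h=4a(\theta)/\theta=20\eta+\tau^{-1/4}/12<1/4$. For $|w-\tau|\le\tau/4$ we have $w\ge3\tau/4$ and $w-1\ge\tau/4$, so the density of $W$ there is at most $\frac32\tau^{-1-\alpha}$. Replacing $|1-W/\tau|$ by its maximum with $h$ therefore raises the left side of (5.3) by at most
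$$\tfrac32\tau^{-1-\alpha}\int_{-h\tau}^{h\tau}\log\frac{h\tau}{|s|}\,ds=3h\tau^{-\alpha}\le60\eta\tau^{-\alpha}+\tfrac14\tau^{-3/4}.$$
Thus $Y_0=\rho W/2$ satisfies $\mathbb E\log\max\{|Y_0-\theta|,4a(\theta)\}\le\log\theta$.

Now take $Y=\min\{Y_0,2\}$. This never increases the integrand, and it decreases it by at least $\log2$ when $Y_0\ge4$. The probability of that event is at least
$$\frac{\sin\pi\alpha}{2\pi\alpha}\Big(\frac\rho8\Big)^\alpha\ge0.03\rho^\alpha,$$
which gives (5.2). Finally, $\Pr(Y>s)\le C(\rho/s)^{1/2}$, and averaging over $0<s<y$ gives the other assertion. ∎

We measure progress by
$$\Phi_t=\log\big(|Q_t(0)|/N_t\big),$$
with $\Phi_t=\infty$ if $N_t=0$. Note that $\Phi_0\ge0$. This quantity need not increase in every cycle. We estimate its growth over stretches of cycles that end with a small shift.

**LEMMA 5.2.** *Assume* (4.1) *and $N_t>0$, and let $\rho\ge\delta$. Suppose that cycles $s+1,\dots,t$ contain $T$ shifts, all at least $\rho$, and that cycle $t$ contains a shift less than $2\rho$. Then*
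$$\Phi_t-\Phi_s\ge T\rho^\alpha/50-CL\big(1+\log(\rho/\delta)\big)^2.$$

*Proof.* Divide each band $[2^i\rho,2^{i+1}\rho)$, $i\ge0$, into $n_i=\lceil48\cdot2^{(i+2)/4}\rceil$ equal cells. Let the shifts in one cell form a class. The cell of $\theta$ has width at most $\theta(2\theta/\rho)^{-1/4}/48$, and any $\theta'$ in it has $4\eta\theta'\le5\eta\theta$. Hence (3.2) holds for the sets of Theorem 4.1 and the radii (5.1). Since $M\le C\delta^{-1/4}$ and $a(\theta)\ge\eta\delta$, we have $\log((M+1)/a(\theta))\le CL$.

Apply Theorem 3.1 with the variable $Y$ of Lemma 5.1. The first sum in (3.3) is at most $\log|Q_t(0)/Q_s(0)|-T\rho^\alpha/50$.

Some class in band 0 has a member in cycle $t$. For a class in band $i\ge2$ we may therefore use (3.4) with $y=(1-4\eta)2^i\rho$, obtaining $p_j\le C2^{-i/2}$. The same bound is trivial for $i\le1$. The second sum in (3.3) is consequently at most
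$$CL\sum_{i\ge0}2^{i/4}\,2^{-i/2}\big(1+i+\log(\rho/\delta)\big)^2\le CL\big(1+\log(\rho/\delta)\big)^2.\qquad∎$$

We can now prove the main result.

**THEOREM 5.3.** *Let $A$ be Hermitian with spectrum in an interval of length one, and let $v$ satisfy* (1.1). *Run the Krylov–Schur algorithm in exact arithmetic with the geometric rule and with $m$ satisfying* (2.2). *Let $0<\epsilon\le1$, and let $L$ be given by* (4.2).

1. *If $\sigma\le\delta\le\lambda_{k+1}-\lambda_k$, then $\theta_i-\lambda_i\le\epsilon$ for $i=1,\dots,k$ after at most*
$$m+C\delta^{-1/2-60\eta}\big(L+\log(1/\epsilon)\big)$$
*products with $A$.*
2. *If $\epsilon\ge\sigma$, then, whatever the size of $\lambda_{k+1}-\lambda_k$, we have $\theta_k-\lambda_k\le\epsilon$ after at most $m+C\epsilon^{-1/2-60\eta}L$ products.*

*These inequalities persist in all later cycles. In particular, if $\eta=1/(256\log(2/\sigma))$, one may take $m=k+O(\log^2(1/\sigma))$, and both exponents may be replaced by $-1/2$.*

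*Proof.* In the second case set $\delta=\epsilon$. Let $t$ be a cycle in which the asserted accuracy has not been reached. Since the wanted Ritz values do not increase, it has not been reached earlier. Then (4.1) holds through cycle $t$, by interlacing in the first case and because $\theta_k>\epsilon$ in the second.

Put $H=\log(2k/(\epsilon\Delta))$. We claim that $\Phi_r<H$ for $1\le r\le t$. Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials of $\lambda_1,\dots,\lambda_k$. By (2.3) the vectors
$$w_i=\frac{\ell_i(A)Q_r(A)v}{c_iQ_r(\lambda_i)}\qquad(i\le k) \tag{5.4}$$
belong to $\mathcal U_r$. The component of $w_i$ in the span of $x_1,\dots,x_k$ is $x_i$. Its component belonging to $\mathcal S$ has norm at most
$$\frac{N_r}{\Delta|Q_r(\lambda_i)|}\le\frac{e^{-\Phi_r}}\Delta. \tag{5.5}$$
If $\Phi_r\ge H$, the component belonging to $\mathcal S$ of any unit vector in the span of the $w_i$ has squared norm at most $ke^{-2H}/\Delta^2\le\epsilon/2$. In the first case the Rayleigh quotient on the span of $w_1,\dots,w_i$ is then at most $\lambda_i+\epsilon/2$. In the second case the Rayleigh quotient on the span of $w_1,\dots,w_k$ is at most $\lambda_k+\delta/2+\epsilon/2$. By the minimax principle the accuracy has been reached in cycle $r$, which is a contradiction. This proves the claim.

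Let $r_{-1}=0$. For $j\ge0$ let $r_j$ be the last cycle not later than $t$ that contains a shift less than $2^{j+1}\delta$, or zero if there is none. The $r_j$ are nondecreasing and eventually equal $t$. Let $T_j$ be the number of shifts in cycles $r_{j-1}+1,\dots,r_j$. If $T_j>0$, Lemma 5.2 applies to these cycles with $\rho=2^j\delta$. Adding the resulting inequalities up to index $j$, and using $\Phi_0\ge0$ and $\Phi_{r_j}<H$, we get
$$(2^j\delta)^\alpha T_j/50\le H+CL(j+1)^3.$$
Since $\alpha\ge1/2$, summation over $j$ gives
$$\deg Q_t=\sum_jT_j\le C\delta^{-\alpha}(H+L).$$

Thus only finitely many cycles fail. If $t$ is the last of them, or zero if none fails, the accuracy is reached after $m+\deg Q_t$ products. The stated bounds follow because $H\le CL+\log(1/\epsilon)$, and in the second case $\log(1/\epsilon)\le L$. For the final assertion, note that the indicated $\eta$ gives $\sigma^{-60\eta}<2$. ∎

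With that value of $\eta$ we have $L\le\log(1/\Delta)+Ck\log(1/\sigma)$, and the first part is (1.4). It also controls the vectors: by the usual trace inequality, the sum of the squared sines of the angles between the span of $x_1,\dots,x_k$ and the span of the first $k$ Ritz vectors is at most $k\epsilon/\delta$.

For $k=1$ and $\sigma=\epsilon\le1/2$, the second part gives $O(\epsilon^{-1/2}\log(1/(c_1\epsilon)))$ products with $O(\log^2(1/\epsilon))$ vectors. With a random starting vector this is a restarted counterpart of the gap-free Lanczos bound of Kuczyński and Woźniakowski [8].

## 6. The asymptotic rate and interior eigenvalues

Theorem 5.3 has an unspecified constant and uses only the ends of the unwanted spectrum. A different choice of $Y$ yields a rate with an explicit constant that reflects the whole spectrum, at the price of a longer transient.

For a finite union $K$ of disks, let $g_K$ be the Green's function of its exterior with pole at infinity [10]. Let $\lambda$ be a real point of that exterior, and let $Z\in\partial K$ be distributed according to harmonic measure at $\lambda$. Suppose $\theta$ is real and $D(\theta,4a)\subset K$. Then $\log|z-\theta|-g_K(z)$ is bounded and harmonic in the exterior, and $\max\{|\operatorname{Re}Z-\theta|,4a\}\le|Z-\theta|$. Hence $Y=\operatorname{Re}Z$ satisfies
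$$\mathbb E\log\max\{|Y-\theta|,4a\}\le\log|\lambda-\theta|-g_K(\lambda). \tag{6.1}$$

**THEOREM 6.1.** *Under the hypotheses of the first part of Theorem* 5.3, *let*
$$K=\bigcup_{j>k}D\big(\lambda_j,\ 30\eta(\lambda_j-\lambda_k)\big).$$
*Then for every cycle $t$ and every $i\le k$,*
$$\tan\angle(x_i,\mathcal U_t)\le\exp\big(-g_K(\lambda_i)\deg Q_t+CL\eta^{-1}\log^3(2/\delta)\big).$$

*Proof.* Take $\lambda_k=0$ as before. We may assume $N_t>0$. Classify the shifts by the intervals $[\delta(1+\eta)^l,\delta(1+\eta)^{l+1})$. Then $M\le C\eta^{-1}\log(2/\delta)$, and (3.2) holds with $a(\theta)=6\eta\theta$. Each shift is within $4\eta\theta$ of an eigenvalue $\lambda_j$ with $j>k$, so $D(\theta,4a(\theta))\subset K$. Theorems 3.1 and 4.1, together with (6.1) and $p_j\le1$, give
$$\log\frac{N_t}{|Q_t(\lambda_i)|}\le-g_K(\lambda_i)\deg Q_t+CML\log^2(2/\delta).$$
The result follows from (5.4) and the first expression in (5.5). ∎

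To compare this with the Chebyshev rate we enclose the disks in a lens. Estimates with a similar dependence on an angle, for polar rectangles, are given in [6].

**LEMMA 6.2.** *Let $0<\rho\le1$ and $0<2\kappa\le s<1$. If $K$ is contained in the union of the disks $D(x,\kappa x)$, $\rho\le x\le1$, then*
$$g_K(0)\ge\log\frac{1+\omega}{1-\omega}\ge2\omega,\qquad\text{where }\ \omega=\Big(\frac{1-s}{1+s}\,\rho\Big)^{1/2+\kappa/s}.$$

*Proof.* Put $z_0=(1-s)\rho$ and $z_1=1+s$. On each of the disks, $|\arg(z-z_0)|$ and $|\arg(z_1-z)|$ are at most $\arcsin(\kappa/s)\le\pi\kappa/(2s)$. Thus $K$ lies in the lens $|\arg((z-z_0)/(z_1-z))|\le\pi\kappa/s$.

Let $p=1/(2-2\kappa/s)\le1/2+\kappa/s$. The function $w=((z-z_0)/(z-z_1))^p$ maps the exterior of the lens onto the right half plane and sends infinity to 1. The Green's function of the lens is therefore $\log|(1+w)/(1-w)|$. Evaluate it at $z=0$ and use the monotonicity of Green's functions. ∎

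Let $\delta_i=(\lambda_{k+1}-\lambda_i)/(\lambda_\nu-\lambda_i)$ be the effective gap of $\lambda_i$. For $0<\xi\le1/60$, take $\eta=\xi^2/\log(2/\sigma)$, $\kappa=30\eta$, and $s=\xi$. The lemma gives
$$g_K(\lambda_i)\ge2(1-C\xi)\sqrt{\delta_i}.$$
The Chebyshev rate of the unrestarted method is $\log((1+\sqrt{\delta_i})/(1-\sqrt{\delta_i}))$, which is about $2\sqrt{\delta_i}$ for small gaps. Thus $k+O(\xi^{-2}\log^2(1/\sigma))$ vectors recover even its leading constant to within a factor $1-C\xi$.

Theorem 3.1 does not require the shifts to lie on one side of the wanted eigenvalues. Suppose that we want the eigenvalues in a given closed interval $I$, and let $d(x)$ be the distance from $x$ to $I$. The *interval rule* retains all Ritz values in $I$ and scans the others outward on each side. It purges $\theta$ if its residual norm is at most $\eta d(\theta)$, or if $\theta$ is within $\eta d(\theta)$ of a value already retained outside $I$ on the same side.

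**THEOREM 6.3.** *Let $A$ be Hermitian with spectrum in an interval of length one. Let $I$ contain exactly $k$ distinct eigenvalues, and suppose that $\Delta$, formed from them as in* (1.1), *is positive. Let the set $\mathcal S$ of the remaining eigenvalues be nonempty and at distance at least $\delta>0$ from $I$. Run the interval rule with $\eta\le1/256$ and*
$$m>\ell=k+5+2\eta^{-1}\log(1/\delta),$$
*and put $K=\bigcup_{\mu\in\mathcal S}D(\mu,30\eta d(\mu))$. Then every cycle retains at most $\ell$ values. For each $\lambda_i\in I$, the space $\mathcal V_t$ obtained by expanding after cycle $t$ satisfies*
$$\tan\angle(x_i,\mathcal V_t)\le\Delta^{-1}\exp\Big(-g_K(\lambda_i)\deg Q_t+\frac{C\ell}\eta\log^2\frac2{\eta\delta}\Big),$$
*and $g_K(\lambda_i)\ge\delta^{1+256\eta}/3$.*

*Proof.* By the last assertion of Lemma 2.2, there are at most $k+1$ Ritz values in $I$, and at most one on each side with $0<d(\theta)<\delta$. By geometric spacing, at most $1+\eta^{-1}\log(1/\delta)$ further values are retained on each side. This gives the count $\ell$.

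For a shift $\theta$ let $J(\theta)$ be the set of eigenvalues within $2\eta d(\theta)$ of $\theta$. It is contained in $\mathcal S$. Since the factors of $\pi$ have modulus at most one on the spectrum, Lemma 2.2 gives
$$\|Q/(z-\theta)\|_{J(\theta)}\ge\|P\|/2.$$
In particular $J(\theta)$ is nonempty and $d(\theta)\ge\delta/2$.

The retained values with $d<\delta/2$ are at least $\delta/2$ away from $\mathcal S$. The other retained values are at least $\eta\delta/2$ apart and have residual norms at least $\eta\delta/2$. Thus all retained values but at most one of the latter are at least $\eta\delta/4$ away from any given point of $\mathcal S$. By (2.4),
$$N\le\big(4/(\eta\delta)\big)^\ell\big(1+2\ell/(\eta\delta)\big)\|P\|.$$
Hence (3.1) holds with $E=C\ell\log(2/(\eta\delta))$.

Classify the shifts by their side of $I$ and by geometric intervals of ratio $1+\eta$ for $d(\theta)$. Then $M\le C\eta^{-1}\log(2/\delta)$, (3.2) holds with $a(\theta)=4\eta d(\theta)$, and $D(\theta,4a(\theta))\subset K$. The angle bound now follows as in Theorem 6.1, since the vectors (5.4), formed for the eigenvalues in $I$, lie in $\mathcal V_t$.

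Finally, the map $z\mapsto(z-\lambda_i)^2$ sends $K$ into a finite union $K'$ of disks $D(x,64\eta x)$ with $\delta^2\le x\le1$. The maximum principle gives $g_K(\lambda_i)\ge\frac12g_{K'}(0)$, and Lemma 6.2 with $s=1/2$ gives the stated lower bound. ∎

With $\eta$ of order $1/\log(2/\delta)$, the rate for interior eigenvectors is of order $\delta$. This is the order of the Chebyshev rate for two intervals of comparable length on either side of the wanted eigenvalues. The theorem concerns the subspace, and it does not assert that an individual interior Ritz vector is equally accurate in every cycle.

## 7. Assessment

The rule needs only the Ritz values and the vector $b$, both of which the algorithm already has, and it takes $O(m)$ operations per cycle. If $m$ is about twice the right side of (2.2), each cycle contains at least about $m/2$ products. Orthogonalization and contraction then cost $O(nm)$ operations per product, as they do for the customary rule.

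The following table shows the guaranteed number of products for one extreme eigenvalue, with $\sigma$ a fixed power of $\delta$ and with the logarithmic factor omitted.

| Method | Stored vectors | Products |
|---|---|---|
| Lanczos with stored basis | one per product | $\delta^{-1/2}$ |
| Customary exact shifts | $m\le\delta^{-1/2}$ | $(m\delta)^{-1}$ |
| Geometric rule, fixed $\eta$ | $O(\eta^{-1}\log(1/\delta))$ | $\delta^{-1/2-60\eta}$ |
| Geometric rule, $\eta\asymp1/\log(1/\delta)$ | $O(\log^2(1/\delta))$ | $\delta^{-1/2}$ |

The comparison is with the Lanczos *bound*. On a particular matrix the unrestarted method may converge superlinearly, and we do not claim to match that. The constants, notably the restriction $\eta\le1/256$, were chosen to keep the proofs short, and with them the storage bound is smaller than $\delta^{-1/2}$ only for very small gaps. The rule can be run with larger $\eta$, but we have neither a proof nor experiments for that range. Rounding errors have not been analyzed.

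## 8. Concluding remarks

Implicit restarting is usually described as a way to suppress the part of the spectrum farthest from the eigenvalues of interest. The analysis above suggests a different criterion for an exact shift: it should be known to lie near eigenvalues that are still represented in the filtered vector. The accuracy required is only a fraction of the shift's distance from the wanted eigenvalues. Ritz values that fail this test can all be kept, because only logarithmically many of them fit in the spectrum at any fixed $\eta$.

Two questions remain open. The first is whether some exact-shift rule attains the Lanczos rate with storage independent of the gap. The second concerns non-Hermitian matrices. There two neighboring Ritz values need not be near any eigenvalue, so the second part of Lemma 2.2 fails, and the walk of section 3 would need a replacement in the complex plane.
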